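# Can the Spectrum Certify Popularity Bias? Optimal Bounds and Indistinguishable Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Popularity bias in recommendation has been attributed to a dominant singular component that encodes item popularity. Lin et al. (WSDM 2025) support this account with a spectral lower bound on how often the most popular item is ranked first. We determine how far that bound can be improved, for inner-product models trained with squared loss under Zipf popularity of exponent $\alpha$.

We first find the optimal bound in terms of the non-principal energy, with users weighted by the principal left singular vector. We then show that for $\alpha\le 1/2$, every bound that holds for all score matrices and uses only the singular values and principal vectors is trivial at every embedding dimension from two to the catalog size minus two. This applies to every binary dataset whose top four items are nearly Zipf and aligned and whose principal user vector is positive and spread out.

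Finally, for $\alpha\le1/2$ we construct pairs of binary datasets with identical user and item Gram matrices. Over any fixed range of dimensions, the bias of one approximates an arbitrary prescribed curve, and the bias of the other approximates its mirror image. Both alignment and principal energy share tend to one. For $\alpha>1/2$, the same asymptotic properties force maximal bias.

## 1 Introduction

Recommendation models trained on long-tailed data tend to over-recommend popular items. Lin et al. [1] explain this through the spectrum of the score matrix. Popularity is stored in the principal singular vector, and a small embedding dimension or short training makes that component dominant. Their amplification theorem bounds from below the fraction of users who receive the most popular item first. Their method, ReSN, penalizes the principal singular value.

This account leaves two gaps. 1) At a fixed normalized spectrum, the theorem covers a bounded number of users, however many there are. 2) Later analyses [2, 3] explain when a dominant popularity component appears, but not what it forces on the rankings. We address both gaps, with two findings.

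**1) Certification Limit.** The spectrum forces bias when the non-principal energy is small compared with the energy that the principal component assigns to the single top item. Being small compared with the whole principal component is not enough. Binary data with a slowly decaying head already exceed the limit at dimension two.

**2) Indistinguishability.** Two datasets can have the same singular values and, up to signs, the same singular vectors, while their trained models behave oppositely. For $\alpha<1/3$, one model can give almost every user the $K$ most popular items while the other gives them $K$ items of asymptotically least popularity.

Our contributions are:

- An optimal weighted amplification bound, with a converse for every spectrum (Theorems 1 and 2).
- An obstruction that holds for each sufficiently aligned binary dataset with $\alpha\le1$, in a specified range of dimensions (Theorem 3).
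- A construction of arbitrary bias curves on indistinguishable datasets, with a sharp threshold at $\alpha=1/2$ (Theorem 4 and Corollary 1).

## 2 Preliminaries

**Task Formulation.** Let $\mathbf Y\in\{0,1\}^{n\times m}$ record the interactions of $n$ users with $m$ items. The popularity vector is $\mathbf r=\mathbf Y^\top\mathbf e$, where $\mathbf e$ is the all-ones vector. Put
$$a_i=i^{-\alpha},\qquad H=\sum_{i\le m}a_i^2 .$$
As $m$ grows, $H\to\infty$ exactly when $\alpha\le1/2$.

**Recommendation Models.** Write the SVD of a score matrix as $\mathbf X=\sum_k\sigma_k\mathbf p_k\mathbf q_k^\top$, and let $[\mathbf X]_d$ be the sum of its first $d$ terms. Abbreviate $\mathbf p=\mathbf p_1$ and $\mathbf q=\mathbf q_1$, with entries $p(u)$ and $q(i)$. As in the analyses of [1, 2], the trained model of dimension $d$ is $[\mathbf Y]_d$. The *residual energy* is
$$\varepsilon(\mathbf X)=\sum_{k\ge2}\sigma_k^2/\sigma_1^2 .$$
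The principal energy share reported in [1] equals $1/(1+\varepsilon)$.

**Popularity Bias Amplification.** Let $\eta$ be the fraction of users for whom item 1 has the strictly highest score. Let $\eta_{\mathbf p}$ be the sum of $p(u)^2$ over those users. The two agree when $\mathbf p$ is constant. For $q(i)\propto a_i$, Theorem 2 of [1] gives
$$\eta\ge\frac1n\#\{u:p(u)>x\},\qquad x=\frac{\sqrt{2H}}{1-2^{-\alpha}}\sum_{k\ge2}\frac{\sigma_k}{\sigma_1}.\tag{1}$$
It is stated with $\zeta(2\alpha)$ in place of $H$. The same proof gives (1), which also makes sense for $\alpha\le1/2$.

**Spectral Twins.** A *twin* of $\mathbf X$ is a real matrix of the same size with the same singular values and the same $\mathbf p,\mathbf q$. A *spectral bound* is a function of these data that bounds $\eta$ from below for every matrix having them. Eq. (1) is an example. A spectral bound cannot exceed the value of $\eta$ on any twin.

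## 3 Understanding the Limits of Spectral Bounds

This section answers two questions:

1) What is the best guarantee that the residual energy provides?
2) When can a spectral bound be nontrivial on binary data?

### 3.1 The Optimal Amplification Bound

Fix a nonnegative unit vector $\mathbf q$ with gaps $g_j=q(1)-q(j)>0$ for $j\ge2$. For $\mathbf c\perp\mathbf q$, define
$$R(\mathbf c)=\min_{j\ge2}\frac{g_j+c(1)-c(j)}{\sqrt{2-g_j^2}},\qquad
\Theta(\varepsilon)=\inf_{\mathbf c\perp\mathbf q,\ R(\mathbf c)>0}\frac{\varepsilon+\|\mathbf c\|^2}{R(\mathbf c)^2}.$$

**Theorem 1 (Optimal amplification bound).** *Every score matrix with principal vectors $\mathbf p>0$ and $\mathbf q$ and residual energy $\varepsilon$ satisfies*
$$\eta_{\mathbf p}\ \ge\ 1-\Theta(\varepsilon)\ \ge\ 1-\frac{2\varepsilon}{\min_jg_j^2}.\tag{2}$$
*For $0<\varepsilon<1$, the infimum of $\eta_{\mathbf p}$ over all such matrices, of any rank and with any number of users, is $\max\{0,1-\Theta(\varepsilon)\}$.*

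The proof is in Appendix A.1. For Zipf $\mathbf q$, Eq. (2) shows that the users who do not receive item 1 have total weight at most $x^2$. This implies (1), which bounds each of their weights separately by $x^2$.

The next theorem gives a converse for every list of singular values and every positive $\mathbf p$. Call a set of items *level* if $\mathbf q$ is positive on it and varies there by a factor of at most $\sqrt2$.

**Theorem 2 (Certification limit).** *Let $\mathbf X$ have rank $d\ge2$ and $\mathbf p>0$. Let $T_2,\dots,T_d$ be disjoint level sets of $2K$ items each. If*
$$\varepsilon(\mathbf X)>3K\max_iq(i)^2,\tag{3}$$
*then $\mathbf X$ has a twin in which all but at most $2(d-1)$ users have their whole top-$K$ list in $\bigcup_kT_k$.*

The proof is in Appendix A.2. For Zipf $\mathbf q$ with $\alpha\le1$ and $m\ge7Kd$, the sets can consist of the last $2K(d-1)$ items. Taking $K=1$ then locates the limit within a constant factor. Eq. (2) is positive for $\varepsilon<(1-2^{-\alpha})^2/(2H)$, while no spectral bound exceeds $2(d-1)/n$ for $\varepsilon>3/H$.

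### 3.2 Binary Data Exceed the Limit

Call $\mathbf Y$ *$(k,\delta)$-aligned* if $r_i/r_1$ and $q(i)/q(1)$ are both within $\delta$ of $a_i$ for all $i\le k$. This relaxes the exact Zipf alignment under which (1) is proved.

**Theorem 3 (No certificate on binary data).**

*(a) For each $\alpha\in(0,1/2]$ there is $\delta>0$ with the following property. If $\mathbf Y$ is binary and $(4,\delta)$-aligned, and $0<p(u)\le\delta$ for all $u$, then $[\mathbf Y]_d$ has a twin with $\eta=0$ for every $2\le d\le m-2$.*

*(b) Let $\alpha\in(0,1]$ and $K\ge1$, and choose $d_0$ with $\sum_{i=2}^{d_0}a_i(1-a_i)>3K$. There is $\delta>0$ with the following property. If $\mathbf Y$ is binary and $(d_0,\delta)$-aligned, with $\mathbf p>0$ and $q(1)=\max_iq(i)$, then $[\mathbf Y]_d$ satisfies (3) for every $d\ge d_0$. For $K=1$ and $\alpha\in[1/2,1]$, one can take $d_0=64$.*

The proof is in Appendix A.3. Under (a), dimension one gives $\eta=1$ whenever $q(1)$ is the unique largest entry. From dimension two onward, no sharpening of (1) as a spectral bound can cover even one user.

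The measurements in [1] lie in the relevant range. Its Appendix B reports $\sigma_1^2>100\,r_{\max}$ on three benchmarks. A truncated binary SVD satisfies $\max_iq(i)^2\le r_{\max}/\sigma_1^2$, by Cauchy–Schwarz. At that ratio, (3) holds whenever the principal share is at most 97% for $K=1$, or at most 62% for $K=20$. Under exact Zipf alignment, the same ratio forces $H>100$ and hence $\alpha<0.51$.

## 4 Proposed Construction

A twin need not be a trained model. One could therefore hope for a useful bound that exploits training on binary data and uses all the singular vectors. We now rule this out in the worst case.

### 4.1 Indistinguishable Datasets with Arbitrary Bias

**Theorem 4 (Any bias curve and its mirror image).** *Fix $\alpha\in(0,1/2]$, integers $K\ge1$ and $D\ge2$, a tolerance $\delta>0$, and numbers $\eta_2,\dots,\eta_D\in[0,1]$. Let $N=N(m)\le m$ satisfy $N\to\infty$ and $N^\alpha=o(H)$. There are a constant $L$ and, for all large $m$, binary $n\times m$ matrices $\mathbf Y_+,\mathbf Y_-$ with $n=O(m^7)$ such that:*

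*(i) $\mathbf Y_+\mathbf Y_+^\top=\mathbf Y_-\mathbf Y_-^\top$ and $\mathbf Y_+^\top\mathbf Y_+=\mathbf Y_-^\top\mathbf Y_-$. The common singular values satisfy $\sigma_1>\dots>\sigma_{D+1}$.*

*(ii) As $m\to\infty$, $r_i=(1+o(1))\,r_1i^{-\alpha}$ uniformly in $i$, and*
$$\cos(\mathbf r,\mathbf q)\to1,\qquad \|\mathbf p-\mathbf e/\sqrt n\|\to0,\qquad \varepsilon([\mathbf Y_\pm]_D)\to0 .$$

*(iii) For each $2\le d\le D$ there are disjoint user sets $\mathcal P_d,\mathcal Q_d$ of sizes at least $(\eta_d-\delta)n$ and $(1-\eta_d-\delta)n$, whose top-$K$ lists are as follows.*

| Model | Users in $\mathcal P_d$ | Users in $\mathcal Q_d$ |
|---|---|---|
| $[\mathbf Y_+]_d$ | items $1,\dots,K$, in order | $K$ items from $(N-L,N]$ |
| $[\mathbf Y_-]_d$ | $K$ items from $(N-L,N]$ | items $1,\dots,K$, in order |

*In particular, $\eta([\mathbf Y_+]_d)$ is within $\delta$ of $\eta_d$, and $\eta([\mathbf Y_-]_d)$ is within $\delta$ of $1-\eta_d$.*

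The choice $N=\lceil\log m\rceil$ is always allowed. For $\alpha<1/3$ one can take $N=m$, so the alternative lists come from the very end of the catalog.

The proof is in Appendix A.4. We write $\mathbf Y_\pm=\mathbf A\pm\mathbf B$, where $\mathbf A$ and $\mathbf B$ have orthogonal row spaces and orthogonal column spaces. The matrix $\mathbf A$ carries popularity. A few niche items are consumed only by rare, highly active users, and the leading components of $\mathbf B$ extrapolate that consumption to everyone else. The signs of these components decide whether the niche items rise above the head or fall below it.

**Corollary 1 (Sharp threshold).** *For fixed $\alpha>1/2$, property (ii) implies $\eta([\mathbf Y]_d)\to1$ for every $d\le D$. Hence Theorem 4 extends to no exponent above $1/2$.*

The proof is in Appendix A.1.

### 4.2 Discussions

**Spectral Diagnostics.** Take every $\eta_d=1$. Any lower bound that is valid for trained models and is computed from the two Gram matrices is at most $\delta$ on $\mathbf Y_+$, where the true bias is at least $1-\delta$. Any such upper bound fails in the same way on $\mathbf Y_-$. The ReSN penalty $\|\mathbf X\mathbf X^\top\mathbf e\|^2/\|\mathbf X^\top\mathbf e\|^2$ also takes the same value on the two models.

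**Dimension Reduction.** Take $\eta_d$ increasing from 0 to 1. Lowering the dimension from $D$ to 2 then raises the principal share and removes almost all exposure of the most popular item. So the trend in Observation 2 of [1] does not follow from Zipf popularity and alignment.

**Training Time.** Consider the gradient-flow trajectory [11] used in [1], with spectrally aligned initialization of size $s_0$:
$$\mathbf X(t)=\sum_{k\le D}\frac{\sigma_ke^{2\sigma_kt}}{e^{2\sigma_kt}-1+\sigma_k/s_0}\,\mathbf p_k\mathbf q_k^\top .$$
Put $t_d=\log(1/s_0)/(\sigma_d+\sigma_{d+1})$. As $s_0\to0$, the quantity $s_0e^{2\sigma_kt_d}$ tends to infinity for $k\le d$ and to zero for $k>d$. Hence $\mathbf X(t_d)\to[\mathbf Y]_d$. The score comparisons behind (iii) are strict, so for small $s_0$ the prescribed curve also occurs at the times $t_2<\dots<t_D$.

**Filtering Consumed Items.** The lists in (iii) can be taken to contain only items that the user has not consumed. The theorem therefore also holds when training interactions are excluded from the rankings.

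## 5 Related Work

**Analyses of Popularity Bias.** Lyubinin [2] extends the memorization theorem of [1] to general popularity distributions and top-$k$ singular subspaces. Those results concern alignment, which we take as given. Cheng [3] identifies a rank-one popularity term in optimal softmax scores and gives a condition for it to create a spectral gap. Ohsaka and Togashi [4] study how low dimension restricts the representable rankings. To our knowledge, (1) is the only earlier deterministic bound on $\eta$ in terms of singular values.

**Bounds and Constructions.** The proof of Theorem 1 applies the classical duality method for multivariate Chebyshev inequalities [7, 8]. Binary matrices sharing both Gram matrices are called *Gram mates*. They were studied by Kirkland [5] and by Kim and Kirkland [6], and the idea of obtaining them by changing the signs of singular components comes from that work. What Theorem 4 adds is control of the rankings of their truncations under Zipf popularity and alignment. Its form is inspired by results that prescribe convergence curves for GMRES [9] and generalization curves in regression [10].

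## 6 Conclusion

For Zipf exponents above $1/2$, asymptotically perfect alignment and spectral dominance force popularity bias, provided the principal user vector is nearly uniform. At or below $1/2$, the same conditions allow any bias curve, and even both Gram matrices cannot distinguish opposite outcomes.

These results concern guarantees for squared-loss models, and they do not contradict the experiments in [1]. The datasets of Theorem 4 are designed, and we have not optimized their number of users. They show that an explanation of the observed bias in this regime needs assumptions on user preferences beyond spectral data.

## A Theoretical Analysis

### A.1 Proofs of Theorem 1 and Corollary 1

**Part 1: the bound.** Write row $u$ of $\mathbf X$ as $\sigma_1p(u)(\mathbf q+\boldsymbol\xi_u)$, with $\boldsymbol\xi_u\perp\mathbf q$. Draw $u$ with probability $p(u)^2$. Orthogonality in the SVD gives $\mathbb E\boldsymbol\xi=0$ and $\mathbb E\|\boldsymbol\xi\|^2=\varepsilon$.

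Item 1 is strictly first exactly when $R(\boldsymbol\xi_u)>0$. Let $\mathbf e_j$ denote the $j$-th coordinate vector. The projection of $\mathbf e_j-\mathbf e_1$ onto $\mathbf q^\perp$ has length $\sqrt{2-g_j^2}$. So on $\mathbf q^\perp$, the function $-R$ is a maximum of affine functions with unit gradients $\boldsymbol\nu_j$, and $R$ is concave and 1-Lipschitz. If $R(\mathbf c)>0$, Markov's inequality gives
$$1-\eta_{\mathbf p}\le\Pr\big(\|\boldsymbol\xi-\mathbf c\|\ge R(\mathbf c)\big)\le\frac{\varepsilon+\|\mathbf c\|^2}{R(\mathbf c)^2}.$$
This proves the first inequality in (2). The choice $\mathbf c=0$ gives the second.

**Part 2: optimality.** Suppose first that $\Theta=\Theta(\varepsilon)<1$. The ratio defining $\Theta$ diverges as $R\to0$ and has lower limit at least 1 as $\|\mathbf c\|\to\infty$. It therefore has a minimizer $\mathbf c$.

The convex function $\sqrt{\varepsilon+\|\mathbf z\|^2}-\sqrt\Theta R(\mathbf z)$ is nonnegative on $\mathbf q^\perp$ and vanishes at $\mathbf c$. Hence zero is a subgradient there, which means
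$$\mathbf c+\Theta R(\mathbf c)\sum_j\lambda_j\boldsymbol\nu_j=0$$
for a probability vector $\lambda$ supported on the indices attaining the minimum in $R(\mathbf c)$.

Let $\boldsymbol\xi$ equal $\mathbf c+R(\mathbf c)\boldsymbol\nu_j$ with probability $\Theta\lambda_j$, and $\mathbf c$ with probability $1-\Theta$. Then $\mathbb E\boldsymbol\xi=0$ and $\mathbb E\|\boldsymbol\xi\|^2=\Theta R(\mathbf c)^2-\|\mathbf c\|^2=\varepsilon$. Also $R(\boldsymbol\xi)\le0$ with probability $\Theta$.

For each atom $\boldsymbol\xi$ of mass $\mu>0$, create the row $\sqrt\mu(\mathbf q+\boldsymbol\xi)$. Since $\varepsilon<1$, the resulting matrix has $\sigma_1=1$, principal vectors $(\sqrt\mu)$ and $\mathbf q$, and residual energy $\varepsilon$. It has $\eta_{\mathbf p}=1-\Theta$.

Now suppose $\Theta(\varepsilon)\ge1$. The function $\Theta$ is concave, hence continuous on $(0,\infty)$, and tends to 0 at 0. Choose $\varepsilon'<\varepsilon$ with $\Theta(\varepsilon')$ just below 1, and multiply the corresponding $\boldsymbol\xi$ by $\sqrt{\varepsilon/\varepsilon'}$. Because all $g_j>0$, this preserves $R(\boldsymbol\xi)\le0$. So $\eta_{\mathbf p}$ can be arbitrarily small. ∎

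**Part 3: the corollary.** For $\alpha>1/2$, property (ii) gives
$$\min_jg_j\ge(1-2^{-\alpha})/\sqrt{\zeta(2\alpha)}-o(1).$$
Apply the argument of Part 1 with $\mathbf c=0$ to the users with $p(u)>0$. Those who do not receive item 1 have total weight $O(\varepsilon)=o(1)$. Since $\|\mathbf p-\mathbf e/\sqrt n\|\to0$, they number $o(n)$, and so do the users with $p(u)\le0$. ∎

### A.2 Proof of Theorem 2

**Part 1: item vectors.** Split $T_k$ into two halves. Let $\mathbf q_k'$ be the unit vector orthogonal to $\mathbf q$ that equals a positive constant on one half, a negative constant on the other, and zero elsewhere. As $T_k$ is level, the two magnitudes differ by a factor of at most $\sqrt2$. Both are therefore at least $1/\sqrt{3K}$.

**Part 2: user vectors.** Put $\tau_k=\sigma_1\sqrt\varepsilon/\sigma_k$, so that $\sum_{k=2}^d\tau_k^{-2}=1$. Sort the users by decreasing $p(u)$ and give them weights $p(u)^2$. For $k=2,\dots,d$ in turn, take the shortest initial run of remaining users with weight at least $\tau_k^{-2}$. If there is none, take all remaining users. These runs cover everyone.

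Suppose run $k$ is $u_1,\dots,u_\ell$ with $\ell\ge3$. Define $\mathbf z$ by
$$z(u_j)=(-1)^j\tau_kp(u_j)\quad(1<j<\ell),\qquad
z(u_1)=-\frac{\tau_k}{p(u_1)}\sum_{1<j<\ell}(-1)^jp(u_j)^2,$$
with all other entries zero. Then $\mathbf z\perp\mathbf p$. The alternating sum lies in $[0,p(u_1)^2]$, so $|z(u_1)|\le\tau_kp(u_1)$. The first $\ell-1$ users have weight below $\tau_k^{-2}$, so $\|\mathbf z\|\le1$.

Add a multiple of $p(u_\ell)\mathbf e_{u_1}-p(u_1)\mathbf e_{u_\ell}$ to obtain a unit vector $\mathbf p_k'\perp\mathbf p$. These vectors have disjoint supports. For runs with fewer than three users, choose the $\mathbf p_k'$ arbitrarily so that $\mathbf p,\mathbf p_2',\dots,\mathbf p_d'$ are orthonormal.

**Part 3: rankings.** The matrix $\sigma_1\mathbf p\mathbf q^\top+\sum_{k\ge2}\sigma_k\mathbf p_k'\mathbf q_k'^\top$ is a twin. If $u$ is an interior user of run $k$, then $K$ items of $T_k$ have score at least
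$$\sigma_1p(u)\sqrt{\varepsilon/(3K)}>\sigma_1p(u)\max_iq(i).$$
The right side bounds the score of every item outside $\bigcup_kT_k$. At most two users per run are not interior. ∎

### A.3 Proof of Theorem 3

**Part 1: binary columns leave residual energy.** Put $b=\sigma_1q(1)$, $\tilde a_i=q(i)/q(1)$ and $\gamma_i=r_i/r_1-\tilde a_i^2$. Since $b$ is the inner product of $\mathbf p$ with the first column of $\mathbf Y$, we have $b^2\le r_1$. Column $i$ of $\mathbf Y-[\mathbf Y]_1$ therefore has squared norm $r_i-b^2\tilde a_i^2\ge b^2\gamma_i$.

Any $d-1$ diagonal entries of a symmetric matrix sum to at most the sum of its $d-1$ largest eigenvalues. Applying this to the Gram matrix of the residual gives
$$\sum_{k=2}^d\sigma_k^2\ge b^2\sum_{i\in I}\gamma_i\qquad\text{whenever }|I|=d-1.\tag{4}$$

**Part 2: proof of (b).** The series $\sum_i a_i(1-a_i)$ diverges for $\alpha\le1$, so $d_0$ exists. For small $\delta$ we have $\sum_{i=2}^{d_0}\gamma_i>3K$, and (4) gives (3).

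For $\alpha\in[1/2,1]$, we have $a_2(1-a_2)>0.207$ and $a_i(1-a_i)\ge i^{-1}-i^{-2}$ for $i\ge3$. The sum up to $i=64$ thus exceeds $3.07$.

**Part 3: proof of (a).** Put $h_i=1-\tilde a_i$. Split the users into sets $U_+,U_-$ with weights $\mu_+,\mu_-$, and let $t=\sqrt{\mu_-/\mu_+}$. Every user has weight at most $\delta^2$, so for small $\delta$ we can make $t$ as close to $\sqrt{h_2/h_3}$ as we wish.

Let $\mathbf p_2'$ equal $t\mathbf p$ on $U_+$ and $-\mathbf p/t$ on $U_-$. This is a unit vector orthogonal to $\mathbf p$. Let
$$\mathbf w=(w_1,\ w_1+h_2/t,\ w_1-h_3t,\ 0,\dots,0),$$
with $w_1$ chosen so that $\mathbf w\perp\mathbf q$.

We claim that $\|\mathbf w\|^2<\gamma_4$ for small $\delta$. By continuity, it suffices to check this at the exact Zipf values with $t=\sqrt{h_2/h_3}$. There,
$$\|\mathbf w\|^2=h_2h_3(2+3\kappa^2),\qquad\kappa=\frac{a_2-a_3}{1+a_2+a_3},\qquad\gamma_4=h_2a_2^2(1+a_2).$$
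On $(0,1/2]$, both $\kappa$ and $h_3$ increase with $\alpha$, while $a_2$ decreases. Evaluating at $\alpha=1/2$ gives $\kappa<0.057$, $h_3<0.423$ and $a_2^2(1+a_2)>0.853$. Hence $\|\mathbf w\|^2<0.851\,h_2<\gamma_4$. By (4), $\sigma_2/\|\mathbf w\|>b$.

Take $\mathbf q_2'=\mathbf w/\|\mathbf w\|$. Choose the remaining right vectors orthonormal, orthogonal to $\mathbf q$, and zero on items 1, 2, 3. This is possible because $d-2\le m-4$. Complete the left vectors to an orthonormal system arbitrarily.

In the resulting twin, item 2 beats item 1 on $U_+$ by $p(u)h_2(\sigma_2/\|\mathbf w\|-b)>0$. Item 3 beats item 1 on $U_-$ by $p(u)h_3(\sigma_2/\|\mathbf w\|-b)>0$. So $\eta=0$. ∎

### A.4 Proof of Theorem 4

The proof has four parts. We 1) encode the curve in a fixed sign matrix, 2) estimate the rank-one approximation of a two-type population, 3) assemble the datasets, and 4) compute their scores.

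**Part 1: encoding the curve.**

**Lemma 1.** *For any $\beta>0$ there are a $\pm1$ matrix $\mathbf S$, a number $\Lambda>0$ and a set $J$ of at least $K$ columns with the following properties. All row and column sums of $\mathbf S$ vanish, and $\sigma_1(\mathbf S)>\dots>\sigma_D(\mathbf S)$. For each $2\le d\le D$ there are disjoint row sets $P_d,Q_d$, of relative sizes at least $\eta_d-\delta/2$ and $1-\eta_d-\delta/2$, such that the entries of $\Lambda[\mathbf S]_{d-1}$ are:*

- *below $-2$ on $P_d\times J$;*
- *above $2$ on $Q_d\times J$;*
- *of modulus below $\beta$ on $(P_d\cup Q_d)\times J^c$.*

*Proof.* Put $k=D-1$. We first describe a padding operation. Let $\mathbf G$ have $k$ columns, let $t\ge1$ be an integer, and let $\boldsymbol\Delta\succeq\mathbf G^\top\mathbf G+\mathbf G^\top\mathbf e\mathbf e^\top\mathbf G$ be diagonal. Append $t$ copies of the row $-\mathbf e^\top\mathbf G/t$ to obtain $\mathbf G'$. Write $\boldsymbol\Delta-\mathbf G'^\top\mathbf G'=2\mathbf C^\top\mathbf C$ with $\mathbf C$ of size $k\times k$. Then append $t$ copies of each of $\mathbf C/\sqrt t$ and $-\mathbf C/\sqrt t$. The result has zero column sums and Gram matrix $\boldsymbol\Delta$. Its $(2k+1)t$ new rows have entries $O(t^{-1/2})$ for fixed $\mathbf G$ and $\boldsymbol\Delta$.

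Apply this operation twice.

- Start with a $z_0\times k$ sign matrix whose column $d-1$ has $\lfloor\eta_dz_0\rfloor$ negative entries. Pad it with $t=1$ and a strictly decreasing diagonal, obtaining $\mathbf U$. Let $P_d$ and $Q_d$ be the original rows where column $d-1$ is negative and positive, respectively. For large $z_0$ they have the required sizes.
- Start with the single row $(4,4^2,\dots,4^k)$. Pad it with $\boldsymbol\Delta$ a multiple of the identity and with $t$ so large that the new entries have modulus below $\beta/k$. Call the result $\mathbf V$.

Up to normalization, $\mathbf U\mathbf V^\top=\sum_l\mathbf u_l\mathbf v_l^\top$ is an SVD with $k$ strictly decreasing positive singular values. Consider an original row of its truncation at rank $d-1$. The first entry is $\sum_{l<d}\pm4^l$, which has the sign of its last term and modulus at least 4. The other entries have modulus below $\beta$.

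Choose $\Lambda$ so that $\boldsymbol\Phi=\mathbf U\mathbf V^\top/\Lambda$ has entries in $(-1,1)$. Perturb $\boldsymbol\Phi$ slightly to a rational matrix, keeping its row and column sums zero. Truncation is continuous at a singular value gap, so all the strict inequalities persist.

Let $\ell$ be a large multiple of twice the common denominator. Replace each entry $\phi$ by an $\ell\times\ell$ circulant sign matrix whose first row is uniformly random subject to having mean $\phi$. A sum of at most $\ell$ samples without replacement from numbers in $[-1,1]$ deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2\ell)}$ [12]. Apply this to the real and imaginary parts of the characters. Some outcome then has all nontrivial Fourier coefficients of all blocks of size $O(\sqrt{\ell\log\ell})$.

The resulting matrix is $\mathbf S=\boldsymbol\Phi\otimes\mathbf e\mathbf e^\top+\mathbf S'$, where $\|\mathbf S'\|_2=o(\ell)$ and $\mathbf S'$ annihilates block-constant vectors on both sides. The first summand has singular values $\ell\sigma_l(\boldsymbol\Phi)$. For large $\ell$, the required gaps therefore hold, and
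$$[\mathbf S]_{d-1}=[\boldsymbol\Phi]_{d-1}\otimes\mathbf e\mathbf e^\top\qquad(d\le D).$$
Expand $P_d$ and $Q_d$ to blocks, and take $J$ to be the first block of columns. ∎

Fix $\mathbf S$ and $\Lambda$ for $\beta=a_K/2$, and let $L$ be the number of columns of $\mathbf S$. None of these depends on $m$.

**Part 2: a two-type population.**

**Lemma 2.** *Let $\mathbf Z$ have $n_0=m^7$ i.i.d. rows, at most $m$ columns, and uniformly bounded nonnegative entries. A row has type 1 with probability $\pi=o(1)$ and type 0 otherwise. Given its type $j$, its entries are independent with mean vector $\mathbf x^j$. Put $s=\|\mathbf x^0\|$. Suppose that $1/m\le\rho\le1$, that all entries have unconditional mean $O(\rho)$, and that*
$$\rho=o(s^2),\qquad\pi\|\mathbf x^1-\mathbf x^0\|^2=O(\rho).$$
*Then the following hold with probability tending to one.*

- *$\sigma_1(\mathbf Z)^2\sim n_0s^2$ and $\sigma_2(\mathbf Z)^2=O(n_0\rho)$.*
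- *The principal right vector $\mathbf v\ge0$ satisfies $\|\mathbf v-\mathbf x^0/s\|\to0$. The principal left vector is within $o(1)$ of $\mathbf e/\sqrt{n_0}$.*
- *With $\theta=\langle\mathbf x^1,\mathbf v\rangle/s$, uniformly over all columns $g$ and all but $o(n_0)$ rows $w$,*
$$[\mathbf Z]_1(w,g)=(1+o(1))\big(x^0_g+\pi\theta x^1_g\big)+o(\rho).\tag{5}$$

*Proof.* Conditional independence gives
$$\mathbf Z^\top\mathbf Z/n_0=(1-\pi)\mathbf x^0\mathbf x^{0\top}+\pi\mathbf x^1\mathbf x^{1\top}+\boldsymbol\Delta+\mathbf E,$$
where $\boldsymbol\Delta$ is diagonal with entries $O(\rho)$ and $\mathbb E\|\mathbf E\|_F^2=O(m^{-5})$. By Markov's inequality, with probability tending to one, $\|\mathbf E\|_2\le m^{-2}$ and the average row is within $m^{-2}$ of $\bar{\mathbf x}=(1-\pi)\mathbf x^0+\pi\mathbf x^1$. We work on this event.

All terms after the first have norm $o(s^2)$. So the top eigenvalue is $\lambda\sim s^2$, and $\langle\mathbf x^0,\mathbf v\rangle\sim s$. The first two terms together equal
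$$\bar{\mathbf x}\bar{\mathbf x}^\top+\pi(1-\pi)(\mathbf x^1-\mathbf x^0)(\mathbf x^1-\mathbf x^0)^\top,$$
so the second eigenvalue is $O(\rho)$.

Coordinate $g$ of the eigenvector equation reads
$$(\lambda-\Delta_{gg})v_g=(1-\pi)\langle\mathbf x^0,\mathbf v\rangle x_g^0+\pi s\theta x_g^1+O(m^{-2}).$$
Since $m^{-2}/s\le\rho^2/s=o(\rho)$, the quantity $sv_g$ equals the right side of (5).

Finally, the entries of $\mathbf Z\mathbf v$ have mean $(1+o(1))s$ and mean square $\lambda\sim s^2$. Their variance is thus $o(s^2)$. This gives the claim about the left vector. By Chebyshev's inequality, all but $o(n_0)$ of these entries equal $(1+o(1))s$. Eq. (5) follows from $[\mathbf Z]_1=(\mathbf Z\mathbf v)\mathbf v^\top$. ∎

**Part 3: the datasets.** Set
$$\omega=(a_NH)^{1/4}\to\infty,\qquad\rho=\frac{a_N}{\omega},\qquad\pi=2\rho a_N,\qquad F=\frac{\Lambda}{a_N}.$$
Since $\rho H=\omega^3$ and $H\le m$, we have $\rho\ge1/m$ for large $m$.

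Call $(N-L,N]$ the *special block*, denoted $*$. Choose further disjoint blocks of $L$ consecutive items, called *carriers*, all with indices above $\sqrt H$. Label each carrier by its last index $g$, and choose them so that
$$\sum_{\text{carriers }g}a_g^2\sim H/\omega^2=\omega^2/a_N .$$
This is possible because the available blocks have total $(1+o(1))H/L$, each term is at most 1, and the target tends to infinity while being $o(H)$. All other items are *plain*. Within any block, $a_i$ varies by a factor $1+o(1)$.

Draw $n_0=m^7$ independent base rows, each of type 1 with probability $\pi$. Given the type, draw independent bits with the following means. They lie in $[0,1]$ for large $m$ because $F\rho\to0$.

| Column | Type 0 | Type 1 |
|---|---|---|
| plain item $i$ | $\rho a_i$ | $\rho a_i$ |
| carrier $g$ | $2\rho a_g$ | $2F\rho a_g$ |
| special block | $0$ | $1$ |

Let $\mathbf W$ collect the plain columns and $\mathbf M$ the block columns. A user is a pair $(z,w)$, where $z$ is a row of $\mathbf S$ and $w$ is a base row. In both datasets this user has entry $W(w,i)$ at a plain item $i$. At the $j$-th item of block $g$, the entry of $\mathbf Y_\pm$ is
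$$M(w,g)\,\frac{1\pm S(z,j)}2\in\{0,1\}.$$

Thus $\mathbf Y_\pm=\mathbf A\pm\mathbf B$, where $\mathbf B$ equals $\frac12\mathbf S\otimes\mathbf M$ on block items and zero elsewhere. The matrix $\mathbf A$ depends on neither $z$ nor $j$. The zero sums of $\mathbf S$ give $\mathbf A^\top\mathbf B=0$ and $\mathbf A\mathbf B^\top=0$. This proves the Gram identities in (i). It also shows that SVDs of $\mathbf A$ and $\pm\mathbf B$ together form an SVD of $\mathbf Y_\pm$.

The expected value of $r_i/n$ is $\rho a_i$ for a plain item, $(1-\pi+\pi F)\rho a_g$ in a carrier, and $\rho a_N$ in the special block. Each is $(1+o(1))\rho a_i$. Every base column has a binomial sum with mean at least $m^5$. Chebyshev's inequality and a union bound give $r_i=(1+o(1))n\rho a_i$ uniformly, with probability tending to one.

**Part 4: the scores.** Apply Lemma 2 first to $\mathbf M$. Here $s^2\sim4a_N$ and $\mathbf x^1=F\mathbf x^0+\mathbf e_*$. So $\|\mathbf x^1-\mathbf x^0\|^2=O(1/a_N)$, and the hypotheses hold. Moreover,
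$$\theta=(1+o(1))F+O(a_N^{-1/2})\sim F .$$
We have $\pi F=2\Lambda\rho$ and $\pi F^2\to0$, and $a_g\to0$ uniformly over carriers. For all but $o(n_0)$ rows $w$, Eq. (5) gives
$$[\mathbf M]_1(w,*)=(2\Lambda+o(1))\rho,\qquad[\mathbf M]_1(w,g)=o(\rho)\ \text{ for carriers }g.\tag{6}$$

Next apply Lemma 2 to $\tilde{\mathbf A}=[\mathbf W,\ \tfrac{\sqrt L}{2}\mathbf M]$. Now $s^2\sim\rho^2H=a_N\omega^2$, and again $\|\mathbf x^1-\mathbf x^0\|^2=O(1/a_N)$. Hence
$$0\le\pi\theta\le\pi\|\mathbf x^1\|/s\le\pi+O\big(\pi/(a_N\omega)\big)=o(\rho).$$

Fix an outcome for which both applications and the popularity estimate hold. We have $\mathbf A=(\mathbf e\otimes\tilde{\mathbf A})\mathbf O$, where $\mathbf O$ keeps the plain columns and spreads each block column over its $L$ items with coefficients $1/\sqrt L$. The rows of $\mathbf O$ are orthonormal, so $[\mathbf A]_1=(\mathbf e\otimes[\tilde{\mathbf A}]_1)\mathbf O$. For all but $o(n_0)$ rows $w$, uniformly in $i$,
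$$[\mathbf A]_1((z,w),i)=\rho(a_i+o(1)).\tag{7}$$
By the same identity, the principal vectors of $\mathbf A$ are within $o(1)$ of $\mathbf e/\sqrt n$ and $(a_i)/\sqrt H$.

The singular values fall on three separated scales:
$$\sigma_1(\mathbf A)^2\asymp n_0a_N\omega^2,\qquad\sigma_1(\mathbf M)^2\asymp n_0a_N,\qquad\sigma_2(\mathbf A)^2,\ \sigma_2(\mathbf M)^2=O(n_0a_N/\omega).$$
For large $m$, the leading $D$ singular values of $\mathbf Y_\pm$ are therefore $\sigma_1(\mathbf A)$ followed by $\frac12\sigma_k(\mathbf S)\sigma_1(\mathbf M)$ for $k<D$. They are distinct and exceed all the others. This completes (i) and (ii), with $\varepsilon([\mathbf Y_\pm]_D)=O(\omega^{-2})$. It also gives, for $2\le d\le D$,
$$[\mathbf Y_\pm]_d=[\mathbf A]_1\pm\tfrac12[\mathbf S]_{d-1}\otimes[\mathbf M]_1,$$
where the second term is extended by zero to the plain items.

Discard the $o(n_0)$ base rows where (6) or (7) fails. Also discard those containing the special block or one of the first $K$ items, which number $O(\rho n_0)=o(n_0)$. This ensures that the lists below contain no consumed item. For a remaining user $(z,w)$, the scores divided by $\rho$ are
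$$\begin{cases}a_i+o(1)&\text{at a non-special item }i,\\[2pt]\pm\Lambda[\mathbf S]_{d-1}(z,j)+o(1)&\text{at the }j\text{-th special item.}\end{cases}$$

Let $\mathcal P_d$ and $\mathcal Q_d$ consist of the remaining users with $z\in P_d$ and $z\in Q_d$. They have the required sizes for large $m$. Consider $\mathbf Y_+$.

- On $\mathcal P_d$, every special item has normalized score at most $a_K/2+o(1)$. The list is $1,\dots,K$, in order.
- On $\mathcal Q_d$, at least $K$ special items have normalized score at least $2-o(1)$, while every non-special item has at most $1+o(1)$. The list lies in the special block.

Changing the sign exchanges the two cases, which proves (iii). ∎
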